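\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\um}{\underline m}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Arg}{Arg}

\title{Logarithmic rigidity of sample covariance and Fisher matrices\\
under a fourth-moment condition\\ with applications to hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For non-Gaussian data with unknown mean, the substitution of $N=n-1$ for the sample size $n$ is known as an asymptotic rule for smooth linear spectral statistics. For the expected characteristic polynomial it is an identity. We show that the zeros of this polynomial locate the sample spectrum. Let the observations be $\mu+\Gamma X_j$, where the $X_j$ are independent, centered, isotropic $p$-vectors with $\var(X_j^*BX_j)\le K\tr B^2$ for some $K\ge1$ and all Hermitian $B$. Their coordinates may be dependent, and no moment beyond the fourth is needed. With probability at least $1-e^{-t}$, the counting functions of the zeros and of the eigenvalues of the unbiased sample covariance matrix differ nowhere by more than $L=550K\log(e\min(N,p))+3t$. We also prove that the positive zeros are separated by the quantiles of the Mar\v cenko--Pastur law with ratio $p/N$, and deduce the bound $L/p$ for the Kolmogorov distance to this law. These results hold for every $n\ge2$, every $p$ and every population covariance matrix. Neither the logarithm, nor the factor $K$, nor the substitution can be dispensed with. A similar bound is proved for Fisher matrices of two such populations, when the second has a nonsingular covariance matrix and more than $p$ observations. For known $K$, both results give tests of guaranteed finite-sample level.
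\end{abstract}

\section{Introduction}

Let $\bx_1,\ldots,\bx_n$ be independent observations of dimension $p$ with unknown mean $\mu$ and covariance matrix $\Sigma_x$. With $N=n-1$ and $\bar\bx$ the sample mean, the unbiased sample covariance matrix is
\begin{equation}\label{Sx}
S_x=\frac1N\sum_{j=1}^n(\bx_j-\bar\bx)(\bx_j-\bar\bx)^* .
\end{equation}
Denote its eigenvalues by $\lambda_1\ge\cdots\ge\lambda_p$, their empirical distribution function by $F^{S_x}$, and that of the eigenvalues of $\Sigma_x$ by $H_p$. Many tests about $\Sigma_x$ use linear spectral statistics (LSS) $\sum_if(\lambda_i)$. In high dimension an LSS is centered at $p\int f\,dF^{y,H_p}$, where $F^{y,H_p}$ is the generalized Mar\v cenko--Pastur law.

The central limit theorem (CLT) of Bai and Silverstein \cite{BS04} shows that this centering is accurate to order one for analytic $f$. Zheng, Bai and Yao \cite{ZBY} proved that when the mean is estimated the right ratio is $y_N=p/N$, and called this the \emph{substitution principle}. Najim and Yao \cite{NY} treated smooth non-analytic $f$. These theorems concern linear images of independent coordinates, with $\|\Sigma_x\|$ bounded and $p$ comparable to $n$. Behind them lies a more basic question. For given $n$, $p$ and $\Sigma_x$, and a general population, how precisely does the centering term describe the spectrum?

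Our starting point is a statistic for which the substitution principle is exact. Write $(N)_k=N(N-1)\cdots(N-k+1)$, and let $e_k(\Sigma_x)$ be the $k$th elementary symmetric function of the eigenvalues of $\Sigma_x$. For every population with second moments,
\begin{equation}\label{chi}
\chi_N(z):=\E\det(zI-S_x)=\sum_{k=0}^p(-1)^k\frac{(N)_k}{N^k}\,e_k(\Sigma_x)\,z^{p-k},
\end{equation}
exactly as for $N$ observations with known mean. This identity is essentially classical \cite{vdV,PWZ}, and $\chi_N$ is a multiple Laguerre polynomial \cite{BK}, with real zeros $\theta_1\ge\cdots\ge\theta_p$. By itself it says little about the eigenvalues, since the determinant changes sign and its mean need not be typical.

The main result is that a variance bound for quadratic forms, with constant $K$ (Assumption (b) below), ties the eigenvalues to these zeros. With probability at least $1-e^{-t}$,
\begin{equation}\label{intro}
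\theta_{i+\lfloor L\rfloor}\le\lambda_i\le\theta_{i-\lfloor L\rfloor}\quad\text{for all }i,
\qquad \|F^{S_x}-F^{y_N,H_p}\|_\infty\le \frac Lp,
\end{equation}
where $L=550K\log(e\min(N,p))+3t$ and inequalities with an index outside $\{1,\ldots,p\}$ are omitted. Nothing is assumed about $\Sigma_x$ or $p/n$. The spectrum may have any number of spikes, gaps or cusps, and may spread over any number of scales. The bound does not control the $\lfloor L\rfloor$ largest eigenvalues from above, and it is not a CLT.

Rates of convergence to the Mar\v cenko--Pastur law have been studied since Bai \cite{Bai93}. For independent coordinates with subexponential tails and $\Sigma_x=I$, errors of $n^{o(1)}$ eigenvalues were obtained by G\"otze and Tikhomirov \cite{GT} and Pillai and Yin \cite{PY}. For general $\Sigma_x$, Bai, Hu and Zhou \cite{BHZ} gave polynomial rates. Knowles and Yin \cite{KY} then reached $n^\varepsilon$ eigenvalues, assuming moments of all orders and regularity of the Mar\v cenko--Pastur density. Local laws are also available for variance profiles \cite{AEK} and for dependent coordinates whose quadratic forms concentrate with high probability \cite{FMPW}; see also \cite{TW} for edge statistics of nonlinear data. The exact order $\log n$ is known for unitary invariant ensembles \cite{CFLW} and in the bulk for classes of Wigner matrices \cite{BLZ}. To our knowledge, no earlier result reaches this order for a general $\Sigma_x$, for dependent coordinates, or under four moments. Tails of index less than four already produce polynomially large fluctuations \cite{Mal}.

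The proof reveals the observations one at a time and follows the conditional expectation of the characteristic polynomial. These are the real-rooted polynomials of Marcus, Spielman and Srivastava \cite{MSS}. The new ingredient is the identity \eqref{identity}. It shows that when $m$ observations remain, the next step has relative variance at most $2K/m$ at any complex point that has a few zeros nearby. The harmonic sum gives the logarithm. The argument of the polynomial moves by less than $\pi$ per step, which gives exponential tails from four moments. The scheme is a finite-sample counterpart of the method of characteristics (see \cite{SW}), and the variance bound is a counterpart of Biane's inequality for subordination functions \cite{Biane}. No perturbed self-consistent equation has to be inverted, which is why no regularity is needed.

The same argument applies to the Fisher matrix $S_xS_y^{-1}$ of two independent samples. CLT's for its LSS under independent coordinates are given in \cite{Zheng,ZBY,ZBY2}. We obtain logarithmic rigidity with no relation between the two covariance matrices.

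Sections~\ref{one} and~\ref{two} state the one-sample and two-sample results. Section~\ref{test} applies them to testing, and Section~\ref{proofs} contains the proofs. The Appendix treats observations with different covariance matrices and gives examples on sharpness.

\section{Rigidity for the unbiased sample covariance matrix $S_x$}\label{one}

We work under two assumptions.
\begin{description}
\item[{\rm Assumption (a)}] For $1\le j\le n$, with $n\ge2$, we have $\bx_j=\mu+\Gamma X_j$. Here $\Gamma$ is any $p\times p$ matrix, $\Sigma_x=\Gamma\Gamma^*$, and the $X_j$ are independent real or complex vectors with $\E X_j=0$ and $\E X_jX_j^*=I$.
\item[{\rm Assumption (b)}] There is $K\ge1$ such that $\var(X_j^*BX_j)\le K\tr B^2$ for all $j$ and all Hermitian $B$.
\end{description}
The $X_j$ need not have the same law, and $K$ may depend on $n$ and $p$. Assumption (b) is a quantitative form of the condition of Bai and Zhou \cite{BZ}. Independent coordinates with fourth absolute moments at most $\kappa$ satisfy it with $K=\max(2,\kappa-1)$, so all populations of \cite{ZBY} are covered. A real isotropic vector with Poincar\'e constant $C_P$ satisfies it with $K=4C_P$. In particular, isotropic log-concave vectors satisfy it with $K=O(\log(ep))$, by \cite{Kl}.

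Let $\tau_1,\ldots,\tau_p$ be the eigenvalues of $\Sigma_x$. The Stieltjes transform $\um$ of the companion law $\underline F=(1-y_N)\delta_0+y_NF^{y_N,H_p}$ is the solution in the upper half-plane $\CC^+$ of
\begin{equation}\label{MP}
z=-\frac1{\um(z)}+\frac1N\sum_{i=1}^p\frac{\tau_i}{1+\tau_i\um(z)},\qquad z\in\CC^+ .
\end{equation}
We use the following standard facts \cite{SC,BSbook}. The law $F^{y_N,H_p}$ is supported in $[0,(1+\sqrt{y_N})^2\|\Sigma_x\|]$. It has no atom in $(0,\infty)$ and gives this half-line mass $p^{-1}\min(N,\operatorname{rank}\Sigma_x)$. Its first two moments are $p^{-1}\tr\Sigma_x$ and $p^{-1}\tr\Sigma_x^2+y_N(p^{-1}\tr\Sigma_x)^2$.

Let $S_x^0=N^{-1}\sum_{j=1}^N(\bx_j-\mu)(\bx_j-\mu)^*$ be built from $N$ observations with known mean. We record the exact substitution principle in the form needed later.

\begin{prop}\label{exact}
Under Assumption (a), each $k\times k$ minor of $S_x$ or of $S_x^0$ has expectation $(N)_kN^{-k}$ times the corresponding minor of $\Sigma_x$. In particular, \eqref{chi} holds for both matrices.
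\end{prop}

For a Hermitian matrix $W$, let $\cN_W(x)$ be the number of eigenvalues greater than $x$. For a real-rooted polynomial $P$, let $\cN_P(x)$ be the number of zeros greater than $x$. Multiplicities are always counted. The first theorem concerns several non-centered samples with arbitrary weights.

\begin{thm}\label{general}
Let $X_{sj}$, $1\le s\le r$, $1\le j\le n_s$, be independent $p$-vectors that satisfy $\E X_{sj}X_{sj}^*=I$ and Assumption (b). For a Hermitian matrix $G$, real numbers $c_{sj}$ and $p\times p$ matrices $\Gamma_s$, all nonrandom, put
\[
W=G+\sum_{s=1}^r\sum_{j=1}^{n_s}c_{sj}\Gamma_sX_{sj}X_{sj}^*\Gamma_s^*,\qquad \chi(z)=\E\det(zI-W).
\]
Then $\chi$ is real-rooted, and for every real $x$ and every $t\ge0$,
\begin{equation}\label{pointwise}
\Pr\bigl\{|\cN_W(x)-\cN_\chi(x)|>r(530K\ell+3t)\bigr\}\le6re^{-t},
\end{equation}
where $\ell=\log(e\max_sn_s)$. If $c_{sj}$ does not depend on $j$, one may take $\ell=\log(e\min(p,\max_sn_s))$.
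\end{thm}

The second theorem is deterministic. It places each positive zero of $\chi_N$ in its own quantile cell of the Mar\v cenko--Pastur law.

\begin{thm}\label{separation}
For any $N,p\ge1$ and any $\Sigma_x$, the polynomial $\chi_N$ has exactly $d_0=\min(N,\operatorname{rank}\Sigma_x)$ nonzero zeros. They are positive and satisfy
\[
i-1<p\{1-F^{y_N,H_p}(\theta_i)\}<i,\qquad 1\le i\le d_0 .
\]
Consequently $|\cN_{\chi_N}(x)-p\{1-F^{y_N,H_p}(x)\}|<1$ for all real $x$.
\end{thm}

Together they give the result announced in \eqref{intro}.

\begin{thm}[One-sample rigidity]\label{main1}
Let Assumptions (a) and (b) hold, let $t\ge0$, and put $L=550K\log(e\min(N,p))+3t$. With probability at least $1-e^{-t}$,
\begin{equation}\label{mainbound}
\sup_x|\cN_{S_x}(x)-\cN_{\chi_N}(x)|\le L
\qquad\text{and}\qquad p\,\|F^{S_x}-F^{y_N,H_p}\|_\infty\le L .
\end{equation}
On the same event, every $f$ of finite total variation $\mathrm{TV}(f)$ on $[0,\infty)$ satisfies
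\[
\Bigl|\sum_{i=1}^pf(\lambda_i)-p\int f\,dF^{y_N,H_p}\Bigr|\le L\cdot\mathrm{TV}(f).
\]
\end{thm}

The proofs are in Sections~\ref{pfmain1}--\ref{pfsep}. Example~\ref{exsub} shows that the second inequality in \eqref{mainbound} becomes false if $y_N$ is replaced by $p/n$.

\section{Rigidity for the two-sample Fisher matrix}\label{two}

Let $\by_1,\ldots,\by_m$ be a second sample with covariance matrix $\Sigma_y$. Put $M=m-1$ and define $S_y$ and $S_y^0$ as for the first sample.
\begin{description}
\item[{\rm Assumption (a$'$)}] The second sample is independent of the first. It satisfies Assumptions (a) and (b) with its own mean and matrix $\Gamma_y$, and with the same $K$.
\item[{\rm Assumption (b$'$)}] The matrix $\Sigma_y$ is nonsingular and $M\ge p$.
\end{description}
Let $\cN_F(\lambda)$ be the number of positive eigenvalues of $S_x-\lambda S_y$. When $S_y$ is invertible, this is the number of eigenvalues of $F=S_xS_y^{-1}$ greater than $\lambda$. The definition also covers discrete populations, for which $S_y$ can be singular. Define
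\begin{equation}\label{chi2}
\chi_{N,M}(z)=\sum_{k=0}^p(-1)^k\frac{(N)_k}{N^k}\,\frac{(M)_{p-k}}{M^{p-k}}\,e_k(\Sigma_x\Sigma_y^{-1})\,z^{p-k}.
\end{equation}

\begin{thm}[Two-sample rigidity]\label{main2}
Under Assumptions (a), (b), (a$'$) and (b$'$), we have $\E\det(zS_y-S_x)=\det(\Sigma_y)\chi_{N,M}(z)$, and this polynomial has $p$ real zeros. For every $t\ge0$, with probability at least $1-e^{-t}$,
\[
\sup_\lambda|\cN_F(\lambda)-\cN_{\chi_{N,M}}(\lambda)|\le1100K\log(ep)+6t .
\]
\end{thm}

The boundary case $M=p$ is included, and $\Sigma_x\Sigma_y^{-1}$ need not be bounded. The proof is in Section~\ref{pfmain2}.

\section{Applications to hypothesis testing on covariance matrices}\label{test}

The corrected likelihood ratio tests of \cite{ZBY} have asymptotic level $\alpha$ for linear images of independent coordinates with known kurtosis. The tests below have level at most $\alpha$ in finite samples and need only an upper bound for $K$. The numerical constants have not been optimized, so the thresholds are informative only for very large $n$ and $p$.

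\subsection{Testing that $\Sigma_x$ equals a given matrix}

For a nonsingular target matrix, a linear change of variables reduces the hypothesis to $H_0:\Sigma_x=I$. For $0<\alpha<1$ put $L_\alpha=550K\log(e\min(N,p))+3\log(1/\alpha)$.

\begin{thm}\label{test1}
Under Assumptions (a) and (b), the set
\[
\mathcal H=\{H:\ p\,\|F^{S_x}-F^{y_N,H}\|_\infty\le L_\alpha\}
\]
contains $H_p$ with probability at least $1-\alpha$. The test that rejects $H_0$ when $\delta_1\notin\mathcal H$ thus has level at most $\alpha$. Its power is at least $1-\alpha$ whenever
\[
\tr(\Sigma_x-I)^2>2b^2L_\alpha,\qquad b=(1+\sqrt{y_N})^2\max(1,\|\Sigma_x\|).
\]
\end{thm}

When $p$ is comparable to $n$ and $K$ and $\|\Sigma_x\|$ are bounded, the test detects a Frobenius distance of order $\sqrt{\log p}$. For Gaussian data the minimax separation in this regime is of order one \cite{CM}.

\subsection{Testing the equality of two covariance matrices}

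Let $\chi^0_{N,M}$ be the polynomial \eqref{chi2} with $\binom pk$ in place of $e_k(\Sigma_x\Sigma_y^{-1})$. It depends only on $(p,N,M)$. Put $L'_\alpha=1100K\log(ep)+6\log(1/\alpha)$.

\begin{thm}\label{test2}
Under Assumptions (a), (b), (a$'$) and (b$'$), the test that rejects $H_0:\Sigma_x=\Sigma_y$ when $\|\cN_F-\cN_{\chi^0_{N,M}}\|_\infty>L'_\alpha$ has level at most $\alpha$. Its power is at least $1-\alpha$ whenever $\|\cN_{\chi_{N,M}}-\cN_{\chi^0_{N,M}}\|_\infty>2L'_\alpha$.
\end{thm}

Only the covariance matrices are required to agree under $H_0$. The factors $\Gamma$ and $\Gamma_y$ and the two distributions may differ.

\section{Proofs}\label{proofs}

The lemmas used below are stated and proved in Section~\ref{lemmas}. We first fix notation. Write $\|B\|_2^2=\tr BB^*$ and $\Im Z=(Z-Z^*)/2i$. Splitting $B$ into Hermitian and skew-Hermitian parts extends Assumption (b) to
\begin{equation}\label{Q}
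\E|X_j^*BX_j-\tr B|^2\le K\|B\|_2^2\qquad\text{for all complex }B .
\end{equation}
For a function of a $p\times p$ complex matrix $Z$, let $\partial_A$ be the derivative in the direction $A$. A \emph{mixed polynomial} is a function
\begin{equation}\label{mixed}
\cP(Z)=\prod_l(1-b_l\partial_{A_l})\det(Z-G),
\end{equation}
where the product is finite, $G$ is Hermitian, $A_l\succeq0$ and $b_l\in\mathbb R$. Its \emph{gradient} $Q(Z)$ is the matrix with $\partial_A\cP(Z)=\tr AQ(Z)$ for all $A$. Its \emph{restriction} is the monic polynomial $P(u)=\cP(uI)$ of degree $p$, and we write $Q(u)$ for $Q(uI)$. Thus $\tr Q(u)=P'(u)$.

For a real-rooted polynomial $P$ and $u\in\CC^+$, define
\[
\phi_P(u)=\sum_{P(\theta)=0}\arg(u-\theta),\qquad
\rho_P(u)=\sum_{P(\theta)=0}\frac{(\Im u)^2}{|u-\theta|^2}=-\Im u\cdot\Im\frac{P'(u)}{P(u)},
\]
with $\arg\in(0,\pi)$. The quantity $\rho_P(u)$ is a smoothed count of the zeros near $u$.

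\subsection{Proofs of Theorems~\ref{test1} and~\ref{test2}}

The statements on coverage and level are Theorems~\ref{main1} and~\ref{main2} with $t=\log(1/\alpha)$. By the triangle inequality, each test has power at least $1-\alpha$ when the true and the null centerings are more than twice the threshold apart. This proves Theorem~\ref{test2}.

For Theorem~\ref{test1} take $f(x)=(x-1-y_N)^2$. The moment formulas of Section~\ref{one} give
\[
\int f\,d(F^{y_N,H_p}-F^{y_N,\delta_1})=\frac1p\tr(\Sigma_x-I)^2+y_N\Bigl(\frac1p\tr\Sigma_x-1\Bigr)^2 .
\]
Both laws are supported in $[0,b]$, where $f$ has variation at most $b^2$. Hence $p\|F^{y_N,H_p}-F^{y_N,\delta_1}\|_\infty\ge b^{-2}\tr(\Sigma_x-I)^2>2L_\alpha$. \qed

\subsection{Proofs of Proposition~\ref{exact} and Theorem~\ref{main1}}\label{pfmain1}

Let $Y$ have columns $\bx_j-\mu$, $1\le j\le n$. Both $NS_x$ and $NS_x^0$ have the form $Y\Pi Y^*$, where $\Pi$ is an orthogonal projection of rank $N$. For index sets $J,J'$ of size $k$, the Cauchy--Binet formula gives
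\[
\det(Y\Pi Y^*)_{JJ'}=\sum_{|U|=|V|=k}\det Y_{JU}\,\det\Pi_{UV}\,\overline{\det Y_{J'V}} .
\]
A term with $U\ne V$ is linear in some centered column, so its mean is zero. Expanding the determinants shows that $\E[\det Y_{JU}\overline{\det Y_{J'U}}]=k!\det(\Sigma_x)_{JJ'}$. Since $\sum_U\det\Pi_{UU}=e_k(\Pi)=\binom Nk$, Proposition~\ref{exact} follows.

Now put $d=\min(N,p)$ and $\ell=\log(ed)$. Apply Theorem~\ref{general} to $W=S_x^0$, with $r=1$ and with $t+\log(36d)$ in place of $t$. By \eqref{chi}, $\chi_N$ has at most $d+1$ distinct zeros. Since $12(d+2)\le36d$, Lemma~\ref{uniform} shows that with probability at least $1-e^{-t}$,
\[
\sup_x|\cN_{S_x^0}(x)-\cN_{\chi_N}(x)|\le530K\ell+3\log(36d)+3t\le L-2 .
\]
The matrix
\begin{equation}\label{rank}
N(S_x-S_x^0)=(\bx_n-\mu)(\bx_n-\mu)^*-n(\bar\bx-\mu)(\bar\bx-\mu)^*
\end{equation}
has at most one positive and one negative eigenvalue, so $|\cN_{S_x}-\cN_{S_x^0}|\le1$. With Theorem~\ref{separation} this gives \eqref{mainbound}. The bound for LSS follows by integration by parts. \qed

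\subsection{Proof of Theorem~\ref{general}}

The main work is the case of a single isotropic sample.

\begin{prop}\label{core}
Let $\cP$ be a mixed polynomial and $c_1,\ldots,c_n$ real numbers. Let $X_1,\ldots,X_n$ be independent and satisfy $\E X_jX_j^*=I$ and \eqref{Q}. Put $P_n(u)=\cP(uI-\sum_jc_jX_jX_j^*)$ and $P_0=\E P_n$. If $P_0(0)\ne0$, then for $t\ge0$,
\[
\Pr\{|\cN_{P_n}(0)-\cN_{P_0}(0)|>530K\ell+3t\}\le6e^{-t}
\]
with $\ell=\log(en)$. If all $c_j$ are equal, one may take $\ell=\log(e\min(n,p))$.
\end{prop}

\begin{proof}
\textbf{Step 1: revealing the observations.}
Let $j_1,\ldots,j_n$ be a uniform random ordering, independent of the data, and let $\cF_k$ be generated by $(j_l,X_{j_l})_{l\le k}$. Put $D_j=1-c_j\,d/du$ and $P_k=\E(P_n\mid\cF_k)$. By Lemma~\ref{stable},
\[
P_k(u)=\prod_{l>k}D_{j_l}\ \cP\Bigl(uI-\sum_{l\le k}c_{j_l}X_{j_l}X_{j_l}^*\Bigr),
\]
and $P_k$ is monic and real-rooted.

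Condition on $\cF_{k-1}$ and let $J$ be the set of the $n-k+1$ unrevealed indices. Let $P^\circ$ and $Q^\circ$ be the restriction and gradient of the mixed polynomial $\cP^\circ(Z)=\cP(Z-\sum_{l\notin J}c_lX_lX_l^*)$. For $j\in J$ put
\begin{equation}\label{Pj}
P^{(j)}=\prod_{l\in J\setminus\{j\}}D_l\,P^\circ,\qquad Q^{(j)}=\prod_{l\in J\setminus\{j\}}D_l\,Q^\circ .
\end{equation}
These are the restriction and gradient of $\prod_{l\in J\setminus\{j\}}(1-c_l\partial_I)\cP^\circ$. On the event $j_k=j$,
\begin{equation}\label{step}
P_k=P^{(j)}-c_jX_j^*Q^{(j)}X_j,\qquad P_{k-1}=P^{(j)}-c_j\tr Q^{(j)} .
\end{equation}
For $u\in\CC^+$ let $\xi_k(u)=P_k(u)/P_{k-1}(u)-1$. Then $\E(\xi_k\mid\cF_{k-1})=0$. Since $j_k$ is uniform on $J$, \eqref{Q} gives
\begin{equation}\label{variance}
\E(|\xi_k(u)|^2\mid\cF_{k-1})\le\frac K{n-k+1}\sum_{j\in J}\frac{c_j^2\|Q^{(j)}(u)\|_2^2}{|P_{k-1}(u)|^2}.
\end{equation}
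By Lemma~\ref{key}, the sum is at most $2$ whenever $\rho_{P_{k-1}}(u)\ge4$.

By \eqref{step} and Lemma~\ref{stable}(ii), each of $P_k/P^{(j)}$ and $P_{k-1}/P^{(j)}$ either equals $1$ or has a nonzero imaginary part of the sign of $c_j$. Their ratio therefore avoids $(-\infty,0]$ on $\CC^+$. With $\Arg$ the principal argument, it follows that
\begin{equation}\label{phase}
\phi_{P_k}(u)-\phi_{P_{k-1}}(u)=\Arg(1+\xi_k(u)).
\end{equation}
Indeed, both sides are continuous on $\CC^+$, agree modulo $2\pi$, and vanish as $u\to i\infty$.

\medskip\noindent\textbf{Step 2: choice of scale.}
Put $h=168K\ell+t$, so that $3h+26\le530K\ell+3t$. If $2h+40\ge\pi p/2$, then $p\le3h+26$ and there is nothing to prove. Otherwise use the quantity $a_P(\eta)$ and the three points $u_-,u_+,u_0$ of Lemma~\ref{three}. As $P_0(0)\ne0$, the function $a_{P_0}(\eta)$ increases continuously from $0$ to $\pi p/2$. Fix $\eta>0$ with $a_{P_0}(\eta)=2h+40$.

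Let $T$ be the first $k$ for which $|\phi_{P_k}-\phi_{P_0}|\ge h$ at one of the three points, with $T=\infty$ if there is none. On $\{T\ge k\}$, Lemma~\ref{three} gives $a_{P_{k-1}}(\eta)\ge40$, and hence $\rho_{P_{k-1}}\ge4$ at all three points.

\medskip\noindent\textbf{Step 3: the total variance.}
We claim that there are constants $v_k$ with $\sum_kv_k\le7K\ell$ such that, on $\{T\ge k\}$, the left side of \eqref{variance} is at most $v_k$ at the three points.

By Steps 1 and 2 we can always take $v_k=2K/(n-k+1)$, with sum at most $2K\log(en)$. If $n<8p^3$, this is also at most $7K\log(ep)$. So it remains to treat the case $c_j\equiv c\ne0$ and $n\ge8p^3$.

In this case, at $k=1$, neither $P^{(j)}$ nor $Q^{(j)}$ depends on $j$. At $u_+$, Lemma~\ref{key} gives
\[
|c\tr Q^{(j)}|\le\sqrt p\,|c|\,\|Q^{(j)}\|_2\le\sqrt{2p/n}\,|P_0|\le|P_0|/2 .
\]
By \eqref{step}, $|P_0|\le2|P^{(j)}|$ there. The same lemma gives $\rho_{P^{(j)}}(u_+)\ge3$, so
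\[
3|c|/\eta\le|c\tr Q^{(j)}/P^{(j)}|\le\sqrt{8p/n}.
\]
Thus $\eta^2\ge c^2n/p$, and in particular $\eta\ge2|c|p$.

Now let $k$ be arbitrary and $\Im u\ge\eta$. Then $|P_{k-1}/P^{(j)}|\ge1-|c|p/\eta\ge1/2$, and Lemma~\ref{residues} gives $\|Q^{(j)}/P^{(j)}\|_2^2\le p/\eta^2$. So \eqref{variance} is also at most $4Kc^2p/\eta^2\le4Kp^2/n$. The claim follows from
\[
\sum_{l=1}^n\min\Bigl(\frac2l,\frac{4p^2}n\Bigr)\le4+2(1+\log p^2)\le7\log(ep).
\]

\noindent\textbf{Step 4: conclusion.}
For every complex $\xi\notin(-\infty,-1]$,
\[
\exp\{\pm\Arg(1+\xi)\}\le1\pm\Im\xi+24|\xi|^2 .
\]
For $|\xi|\le1/2$ this follows from $|\log(1+\xi)-\xi|\le|\xi|^2$ and $e^a\le1+a+a^2$ for $|a|\le1$. For $1/2<|\xi|\le1$ the left side is at most $e^{\pi/2}<6$, and for $|\xi|>1$ it is at most $e^\pi<24$; the right side is at least $6$ and $24$ respectively.

By \eqref{phase}, Step 3 and successive conditioning, at each of the three points
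\[
\E\exp\{\pm(\phi_{P_{n\wedge T}}-\phi_{P_0})\}\le\exp\Bigl(24\sum_kv_k\Bigr)\le e^{h-t}.
\]
Markov's inequality gives $\Pr(T\le n)\le6e^{-t}$. On $\{T>n\}$ we have $a_{P_n}(\eta)\le4h+40$, so Lemma~\ref{three} yields
\[
\pi|\cN_{P_n}(0)-\cN_{P_0}(0)|\le3h+(2h+40)+(4h+40)\le\pi(3h+26).\qedhere
\]
\end{proof}

We now prove Theorem~\ref{general}. Let $\cP_s(Z)$ be the conditional expectation of $\det(Z-W)$ given the first $s$ samples, $0\le s\le r$. By Lemma~\ref{stable} it is a mixed polynomial, and $\chi(z)=\cP_0(zI)$ is real-rooted.

For all $x$ outside a countable set, almost surely $\cP_s(xI)\ne0$ for every $s$, because the law of each ordered zero has at most countably many atoms. It suffices to treat such $x$, since both counts in \eqref{pointwise} are right-continuous step functions and Fatou's lemma applies. For such $x$, both counts are unchanged by sufficiently small perturbations of the $\Gamma_s$. By Fatou's lemma again, it suffices to prove the theorem for invertible $\Gamma_s$.

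So let the $\Gamma_s$ be invertible and $x$ be as above. By Lemma~\ref{stable}(iii), the number $\iota_s$ of positive zeros of $u\mapsto\cP_s(xI+uA)$ is the same for all $A\succ0$. Taking $A=I$ shows that $\iota_0=\cN_\chi(x)$ and $\iota_r=\cN_W(x)$.

Fix $s\ge1$ and condition on the first $s-1$ samples. Let $W'$ be $W$ with the $s$th sample deleted, and put
\[
\cP(Z)=\E\det\bigl(Z-\Gamma_s^{-1}(W'-xI)(\Gamma_s^{*})^{-1}\bigr),
\]
the expectation being over the later samples. This is a mixed polynomial. Apply Proposition~\ref{core} to it and to the $s$th sample. Up to the factor $|\det\Gamma_s|^2$, the two polynomials compared there are $\cP_s(xI+u\Gamma_s\Gamma_s^*)$ and $\cP_{s-1}(xI+u\Gamma_s\Gamma_s^*)$. Hence $|\iota_s-\iota_{s-1}|\le530K\ell+3t$ except with probability $6e^{-t}$. Summing over $s$ proves \eqref{pointwise}. \qed

\subsection{Proof of Theorem~\ref{separation}}\label{pfsep}

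Assume $\Sigma_x\ne0$, the other case being trivial. For $x\ge0$ put $\cN_*(x)=p\{1-F^{y_N,H_p}(x)\}=N\{1-\underline F(x)\}$. This function decreases continuously from $d_0$ to $0$. We shall prove that
\begin{equation}\label{sign}
x>0\ \text{ and }\ \cN_*(x)=k\in\mathbb Z\quad\Longrightarrow\quad(-1)^k\chi_N(x)>0 .
\end{equation}
This suffices. By \eqref{chi}, $\chi_N$ has a zero of order exactly $p-d_0$ at the origin, and has sign $(-1)^{d_0}$ just to its right. Choose $x_0>\cdots>x_{d_0-1}>x_{d_0}=0$ with $\cN_*(x_k)=k$. By \eqref{sign}, each interval $(x_i,x_{i-1})$ contains a zero, which must be $\theta_i$. So $i-1\le\cN_*(\theta_i)\le i$, and \eqref{sign} excludes equality. The last assertion of the theorem follows by monotonicity.

Fix $x$ and $k$ as in \eqref{sign} and define
\[
g(w)=e^{-Nxw}w^{-N}\prod_{i=1}^p(1+\tau_iw).
\]
Reading off the constant Laurent coefficient gives an integral representation of the type used in \cite{BK}:
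\begin{equation}\label{contour}
\frac1{2\pi i}\oint g(w)\frac{dw}w=\frac{(-N)^Nx^{N-p}}{N!}\,\chi_N(x).
\end{equation}
We determine the sign of the integral by moving the contour onto curves of steepest descent.

\medskip\noindent\textbf{Step 1: the saddle point.}
Let $w_*$ be a limit point of $\um(x+i\eta)$ as $\eta\downarrow0$. By \eqref{MP}, $w_*$ is finite and nonzero, $g(w_*)\ne0$, and $g'(w_*)=0$. With principal logarithms, put
\[
\Lambda(z)=-Nz\um(z)-N\log\um(z)+\sum_i\log(1+\tau_i\um(z)),\qquad z\in\CC^+ .
\]
By \eqref{MP}, $\Lambda'=-N\um$, which is also the derivative of $N\int\log(\lambda-z)\,d\underline F(\lambda)$. The imaginary parts of both functions tend to $-N\pi/2$ as $z\to i\infty$, so they coincide. Hence $\Im\Lambda(x+i\eta)\to-\pi N\underline F(x)=-\pi(N-k)$, and $g(w_*)$ is real with sign $(-1)^{N-k}$. In view of \eqref{contour}, we must show that $g_*=g/g(w_*)$ has a positive constant coefficient.

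\medskip\noindent\textbf{Step 2: the modulus on circles.}
On a circle $|w|=R$ we have $|1+\tau_iw|^2=1+2\tau_i\Re w+\tau_i^2R^2$. So on this circle $\log|g|$ is a function of $\Re w$ with negative second derivative, and with first derivative
\[
\sigma(w)=-Nx+\sum_i\frac{\tau_i}{|1+\tau_iw|^2}.
\]
Multiplying \eqref{MP} by $\um$ and taking imaginary parts at $z=x+i\eta$ gives $\sigma(\um)\Im\um=N\eta\,\Re\um$. Thus $\sigma(w_*)=0$ if $w_*$ is not real, and $w_*\sigma(w_*)\ge0$ if it is. In both cases $w_*$ maximizes $|g|$ on its circle.

By the three-circles theorem, $\log\max_{|w|=R}|g|$ is convex in $\log R$. It dominates $\log|g(Rw_*/|w_*|)|$, which touches it at $R=|w_*|$ with derivative zero. It is therefore minimal at $R=|w_*|$. A point where $\sigma=0$ maximizes $|g|$ on its circle, so
\begin{equation}\label{nonzero}
w\in\CC^+,\ |g_*(w)|<1\quad\Longrightarrow\quad \Im\frac{wg'(w)}{g(w)}=\sigma(w)\,\Im w\ne0 .
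\end{equation}

\noindent\textbf{Step 3: descent arcs.}
Call $w(s)$ a \emph{descent arc} if $w(0)=w_*$, $g_*(w(s))=e^{-s}$, and $w(s)\in\CC^+$ for $s>0$. Along it $d\log w/ds=-g/(wg')$. By \eqref{nonzero}, $\sigma$ keeps its sign on the arc, and $\arg w$ is strictly increasing if $\sigma>0$ and strictly decreasing if $\sigma<0$.

Fix $s_0>0$. The continuous argument of $g$ is constant on the arc and equals $-Nx\Im w$ plus a bounded term, so $\Im w$ is bounded. For $s\le s_0$, the inequalities $e^{-s_0}\le|g_*|\le1$ then confine the arc to a compact subset of $\CC\setminus\{0\}$. By \eqref{nonzero} it meets no critical point in $\CC^+$. Since the level sets of $g_*$ are discrete, the arc either continues to $s=s_0$ or ends at a nonzero real point.

In the first case, extend it from $w(s_0)$ to the real axis along the circle $|w|=|w(s_0)|$, keeping the same sense of rotation. By the concavity in Step 2 and the sign of $\sigma$, we have $|g_*|\le e^{-s_0}$ on this extension. In either case we obtain a path that ends on the negative half-axis if $\arg w$ increases, and on the positive half-axis if it decreases.

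Suppose $w_*$ is not real. By Step 2, $\log|g|$ has negative second derivative along the circle at $w_*$. So $w_*$ is a simple saddle, and by harmonicity the radial direction is one of ascent. The two descent arcs leave in opposite nonradial directions. Hence $\arg w$ increases on one and decreases on the other.

Suppose $w_*$ is real. If the saddle is simple, its descent directions are horizontal or vertical, and they are vertical because $w_*$ maximizes $|g|$ on its circle. If it is multiple, there are at least three equally spaced descent directions. In both cases one descent arc enters $\CC^+$, and it leads to the opposite half-axis.

We have thus built a path $\gamma$ from the positive to the negative half-axis along which $\arg w$ increases from $0$ to $\pi$. Together with its mirror image it winds once around the origin. Therefore
\[
\frac1{2\pi i}\oint g_*\frac{dw}w=\frac1\pi\Im\int_\gamma g_*\frac{dw}w
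\ge\frac1\pi\int_{\text{descent arcs}}g_*\,d\arg w-e^{-s_0}.
\]
The last integral is positive and nondecreasing in $s_0$. Letting $s_0\to\infty$ proves \eqref{sign}. \qed

\subsection{Proof of Theorem~\ref{main2}}\label{pfmain2}

The determinant of a sum of two matrices is a bilinear form in their complementary minors. By independence and Proposition~\ref{exact}, both $\E\det(zS_y-S_x)$ and $\E\det(zS_y^0-S_x^0)$ equal $\det(\Sigma_y)\chi_{N,M}(z)$.

Put $\Psi(u,z)=\E\det(uI+zS_y^0-S_x^0)$. By Lemma~\ref{stable}(ii), $\Psi(u,z)\ne0$ when $\Im u>0$ and $\Im z\ge0$. Fix a real $\lambda$ with $\chi_{N,M}(\lambda)\ne0$, and consider the real polynomials
\[
s\mapsto\Psi(as,\lambda+(1-a)s),\qquad0\le a\le1 .
\]
Their coefficient of $s^p$ is $\E\det(aI+(1-a)S_y^0)$, which is positive by Assumption (b$'$) and Proposition~\ref{exact}. They are real-rooted for $a>0$, and by continuity also for $a=0$. None vanishes at $s=0$, so they all have the same number of positive zeros. Comparing $a=0$ with $a=1$ shows that $\chi_{N,M}$ has $p$ real zeros and that
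\[
\cN_{\chi_{N,M}}(\lambda)=\cN_{\Psi(\cdot,\lambda)}(0).
\]

Apply Theorem~\ref{general} to $W=S_x^0-\lambda S_y^0$ at $x=0$, with $r=2$ and with $t+\log(48p)$ in place of $t$. By \eqref{rank} and its analogue for the second sample, $|\cN_F(\lambda)-\cN_W(0)|\le2$. Hence, except with probability $e^{-t}/(4p)$,
\[
|\cN_F(\lambda)-\cN_{\chi_{N,M}}(\lambda)|\le1060K\log(ep)+6\log(48p)+6t+2\le1100K\log(ep)+6t .
\]
The function $\cN_F$ is nonincreasing and right-continuous, and $2(p+1)\le4p$. Lemma~\ref{uniform} completes the proof. \qed

\subsection{Technical lemmas}\label{lemmas}

The first lemma collects standard facts on mixed characteristic polynomials \cite{MSS} and hyperbolic polynomials. We include the short proof.

\begin{lem}\label{stable}
Let $\cP$ be as in \eqref{mixed}, with gradient $Q$.
\begin{enumerate}
\item[(i)] $\cP(Z-cvv^*)=\cP(Z)-c\,v^*Q(Z)v$. If the $v_l$ are independent with $\E v_lv_l^*=A_l$, then $\cP(Z)=\E\det(Z-G-\sum_lb_lv_lv_l^*)$.
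\item[(ii)] If $\Im Z\succ0$, then $\cP(Z)\ne0$, and for $A\succeq0$ the ratio $\partial_A\cP(Z)/\cP(Z)$ is zero or has negative imaginary part. Parts (i) and (ii) remain true for complex $b_l$ with $\Im b_l\le0$.
\item[(iii)] If $Z_0$ is Hermitian and $A\succ0$, then $u\mapsto\cP(Z_0+uA)$ has $p$ real zeros. If $\cP(Z_0)\ne0$, the number of positive ones does not depend on $A$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The determinant is affine in rank-one directions, and differentiation preserves this property. This gives the first formula. Taking expectations in it, one vector at a time, gives the second.

(ii) Suppose a polynomial $f$ has no zero on $\{\Im Z\succ0\}$, as is true of $\det(Z-G)$. For such $Z$, the zeros $s_a$ of $s\mapsto f(Z+sA)$ satisfy $\Im s_a<0$. So $\partial_Af/f=-\sum_a1/s_a$ is zero or has negative imaginary part. Then $(1-b\partial_A)f\ne0$ whenever $\Im b\le0$, and induction applies.

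(iii) The polynomial is real by (i), has leading coefficient $\det A$, and has no zero in $\CC^+$ by (ii). Its zeros move continuously as $A$ varies in the positive definite cone, and none can cross $0$.
\end{proof}

A positive matrix-valued expansion similar to the next one appears in \cite{LZ} for mixed determinantal polynomials.

\begin{lem}\label{residues}
Let a mixed polynomial have restriction $P(u)=\prod_{a=1}^p(u-\theta_a)$ and gradient $Q$. There are matrices $E_1,\ldots,E_p$ such that
\[
Q(u)=\sum_aE_a\frac{P(u)}{u-\theta_a}\qquad\text{and}\qquad
\Bigl\|\sum_a\zeta_aE_a\Bigr\|_2^2\le\sum_a|\zeta_a|^2\quad\text{for all }\zeta\in\CC^p .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{stable}, for each vector $v$ the rational function $v^*Q(u)v/P(u)$ is real on $\mathbb R$ and has nonpositive imaginary part on $\CC^+$. Its poles are therefore simple, with nonnegative residues. By polarization, $Q/P$ has simple poles with positive semidefinite residues. Since $uQ(u)/P(u)\to I$ at infinity, there is no polynomial part and the residues sum to $I$. Since $\tr Q=P'$, the trace of each residue is the multiplicity of the corresponding zero.

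Dividing each residue equally among the copies of its zero gives the expansion, with $E_a\succeq0$, $\tr E_a=1$ and $\sum_aE_a=I$. The matrix $(\tr E_aE_b)_{a,b}$ is then doubly stochastic, so its operator norm is at most one.
\end{proof}

The following lemma is the key estimate.

\begin{lem}\label{key}
Let $P^\circ$ and $Q^\circ$ be the restriction and gradient of a mixed polynomial, and let $c_j$, $j\in J$, be finitely many real numbers. Put $P=\prod_{l\in J}D_l\,P^\circ$ and define $P^{(j)},Q^{(j)}$ by \eqref{Pj}. Then $|\rho_{P^{(j)}}-\rho_P|\le1$ on $\CC^+$, and
\[
\sum_{j\in J}c_j^2\|Q^{(j)}(u)\|_2^2\le2|P(u)|^2\qquad\text{whenever }\rho_P(u)\ge4 .
\]
\end{lem}

\begin{proof}
Let $\theta_1,\ldots,\theta_p$ be the zeros of $P^\circ$, and put
\[
q_{aj}=\prod_{l\ne j}D_l\,\frac{P^\circ}{u-\theta_a},\qquad
q_a=\prod_lD_l\,\frac{P^\circ}{u-\theta_a}=q_{aj}-c_jq_{aj}' .
\]
Then $\sum_aq_a=P'$. By Lemma~\ref{residues}, $Q^{(j)}=\sum_aE_aq_{aj}$, and so $\|Q^{(j)}\|_2^2\le\sum_a|q_{aj}|^2$.

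Suppose $f_1,f_2$ are real-rooted and the imaginary part of $\psi=f_1/f_2$ does not change sign on $\CC^+$. The Schwarz--Pick lemma gives $\Im u\,|\psi'(u)|\le|\Im\psi(u)|$. Hence $|\rho_{f_1}-\rho_{f_2}|=\Im u\,|\Im(\psi'/\psi)|\le1$.

This applies to $P/P^{(j)}=1-c_j(P^{(j)})'/P^{(j)}$. It also applies to $q_{aj}/P^{(j)}$. To see this, use Lemma~\ref{stable}(ii) for $\prod_{l\ne j}(1-c_l\partial_I)\det(Z-\operatorname{diag}(\theta_1,\ldots,\theta_p))$, with $A$ the projection on the $a$th coordinate. It shows that $\Im(q_{aj}/P^{(j)})\le0$ on $\CC^+$. This ratio is not constant, so it has no zero in $\CC^+$, and $q_{aj}$ is real-rooted. We conclude that $\rho_{q_{aj}}\ge\rho_P-2$.

The rule $D_j\{(u-\theta_a)f\}=(u-\theta_a)D_jf-c_jf$ gives, for each $a$,
\[
P=(u-\theta_a)q_a-\sum_jc_jq_{aj}.
\]
Multiply by $\overline{q_a}$, take imaginary parts and sum over $a$. Since $\Im(q_{aj}\overline{q_a})=-c_j\Im(q_{aj}\overline{q_{aj}'})$, we get
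\[
\Im(P\overline{P'})=\Im u\sum_a|q_a|^2+\sum_{a,j}c_j^2\,\Im(q_{aj}\overline{q_{aj}'}).
\]
For real-rooted $f$ we have $\Im u\cdot\Im(f\overline{f'})=\rho_f|f|^2$. Therefore
\begin{equation}\label{identity}
\rho_P\,|P|^2=(\Im u)^2\sum_a|q_a|^2+\sum_{a,j}c_j^2\,\rho_{q_{aj}}\,|q_{aj}|^2 .
\end{equation}
If $\rho_P\ge4$, it follows that $\sum_{a,j}c_j^2|q_{aj}|^2\le\rho_P|P|^2/(\rho_P-2)\le2|P|^2$.
\end{proof}

\begin{lem}\label{three}
Let $P$ be real-rooted and $\eta>0$. Put $u_\pm=(\pm1+i)\eta$, $u_0=2i\eta$ and $a_P(\eta)=\sum_{P(\theta)=0}\arctan(2\eta^2/\theta^2)$, where a zero at the origin contributes $\pi/2$. Then
\begin{gather*}
a_P(\eta)=\phi_P(u_-)-\phi_P(u_+),\qquad \min\{\rho_P(u_-),\rho_P(u_+),\rho_P(u_0)\}\ge a_P(\eta)/10,\\
|\phi_P(u_-)+\phi_P(u_+)-\phi_P(u_0)-\pi\cN_P(0)|\le a_P(\eta).
\end{gather*}
\end{lem}

\begin{proof}
By additivity and scaling, take one zero $\theta$ and $\eta=1$. Put $s=|\theta|$. The first claim follows from $(u_--\theta)\overline{(u_+-\theta)}=\theta^2+2i$. At each of the three points $\rho_P\ge1/(s^2+2s+2)$, while $(s^2+2s+2)\min(\pi/2,2/s^2)\le10$. This gives the second claim.

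For $\theta\le0$ we have $(u_--\theta)(u_+-\theta)\overline{(u_0-\theta)}=s^3+2s+4i$. The expression inside the last absolute value equals $\pi/2$ at $\theta=0$, so by continuity it equals $\arctan\{4/(s^3+2s)\}$. For $\theta>0$ it is the negative of this, by reflection in the imaginary axis. Finally, $4/(s^3+2s)\le2/s^2$.
\end{proof}

\begin{lem}\label{uniform}
Let $\cN$ be a random, nonincreasing, right-continuous function with values in $\{0,\ldots,p\}$. Let $P$ be a nonrandom real-rooted polynomial with $k$ distinct zeros. If $\Pr\{|\cN(x)-\cN_P(x)|>L\}\le\varepsilon$ whenever $P(x)\ne0$, then $\Pr\{\|\cN-\cN_P\|_\infty>L\}\le2(k+1)\varepsilon$.
\end{lem}

\begin{proof}
The zeros cut the line into $k+1$ open intervals, on each of which $\cN_P$ is constant. By monotonicity and right-continuity, $\|\cN-\cN_P\|_\infty$ is one of the $2(k+1)$ limits of $|\cN-\cN_P|$ at the ends of these intervals. By Fatou's lemma, each limit exceeds $L$ with probability at most $\varepsilon$.
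\end{proof}

\appendix
\section{Complements on Theorems~\ref{general} and~\ref{main1}}

\subsection{Observations with different covariance matrices}

Every observation may have its own covariance matrix, provided these matrices are comparable. They need not commute.

\begin{thm}\label{hetero}
Let $X_1,\ldots,X_n$ be independent and satisfy $\E X_jX_j^*=I$ and Assumption (b). Let $W=G+\sum_jc_j\Gamma_jX_jX_j^*\Gamma_j^*$, with nonrandom Hermitian $G$, real $c_j$ and $p\times p$ matrices $\Gamma_j$. Suppose that $\delta\Sigma\preceq\Gamma_j\Gamma_j^*\preceq\Sigma$ for all $j$, for some $\Sigma\succ0$ and $\delta>0$. With $\chi(z)=\E\det(zI-W)$, for every real $x$ and $t\ge0$,
\[
\Pr\{|\cN_W(x)-\cN_\chi(x)|>180K\delta^{-2}\log(en)+3t\}\le6e^{-t}.
\]
\end{thm}

\begin{proof}
As in the proof of Theorem~\ref{general}, we may assume $\Sigma=I$, $x=0$ and $\chi(0)\ne0$. Put $A_j=\Gamma_j\Gamma_j^*$. We need a replacement for Lemma~\ref{key}.

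For Hermitian $G'$, let $P$ and $Q$ be the restriction and gradient of $\prod_{l\in J}(1-c_l\partial_{A_l})\det(Z-G')$. A superscript $(j)$ means that the $j$th factor is omitted. Applying the differential operator to $(Z-G')\operatorname{adj}(Z-G')=\det(Z-G')I$ gives, at $Z=uI$,
\[
(uI-G')Q-\sum_jc_jA_jQ^{(j)}=P\,I,\qquad Q=Q^{(j)}-c_j\partial_{A_j}Q^{(j)} .
\]
Multiply by $Q^*$ on the left and take the imaginary part of the trace. With $\eta=\Im u$, this gives
\begin{equation}\label{ward}
\frac{\rho_P|P|^2}\eta\ge\sum_jc_j^2\,\Im\tr\{(\partial_{A_j}Q^{(j)})^*A_jQ^{(j)}\}.
\end{equation}

Fix $j$ and write $A=A_j$ and $R(Z)=Q^{(j)}(Z)/\cP^{(j)}(Z)$. Then $\partial_AQ^{(j)}=P^{(j)}\{(\tr AR)R+\partial_AR\}$. The function $s\mapsto v^*R(uI+sA)v$ has nonpositive imaginary part for $\Im s>-\eta$. By Schwarz--Pick, $|v^*(\partial_AR)v|\le v^*Vv$, where $V=-\Im R/\eta\succeq0$.

Write $\partial_AR=B_1+iB_2$ with $B_1,B_2$ Hermitian. Then $-V\preceq B_k\preceq V$, so $\tr(V-B_k)(V+B_k)\ge0$, that is, $\|B_k\|_2\le\|V\|_2$. Hence $\|\partial_AR\|_2\le\sqrt2\|R\|_2/\eta$. Also $\tr R^*AR\ge\delta\|R\|_2^2$. As in Lemma~\ref{key}, $\rho_{P^{(j)}}\ge\rho_P-1$, so $-\Im\tr AR\ge\delta(\rho_P-1)/\eta$. The $j$th term in \eqref{ward} is thus at least $c_j^2\|Q^{(j)}\|_2^2\{\delta^2(\rho_P-1)-\sqrt2\}/\eta$, and we obtain
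\[
\sum_jc_j^2\|Q^{(j)}\|_2^2\le2\delta^{-2}|P|^2\qquad\text{whenever }\rho_P\ge5\delta^{-2}.
\]

Now repeat Steps 1, 2 and 4 of Proposition~\ref{core} for the vectors $\Gamma_jX_j$, using $\|\Gamma_j^*Q^{(j)}\Gamma_j\|_2\le\|Q^{(j)}\|_2$. Take $v_k=2K\delta^{-2}/(n-k+1)$, $h=48K\delta^{-2}\log(en)+t$ and $a_{P_0}(\eta)=2h+50\delta^{-2}$. Except with probability $6e^{-t}$, the counts differ by at most $(9h+100\delta^{-2})/\pi\le180K\delta^{-2}\log(en)+3t$.
\end{proof}

\subsection{Examples on sharpness}

Below, $Z_j$ are independent standard complex Gaussian vectors. They satisfy Assumption (b) with $K=1$. The first example shows that the substitution is needed. The others show that each of the factors $\ell$, $K$ and $r$ is needed; we do not claim that their product is attained.

\begin{example}\label{exsub}
Let $\Sigma_x=I$ and $p>16n^3$. The positive part of $F^{y,\delta_1}$ is supported on $[(\sqrt y-1)^2,(\sqrt y+1)^2]$. Since $\sqrt{p/N}-\sqrt{p/n}>2$, the supports for $y=p/N$ and $y=p/n$ are disjoint. Hence $p\|F^{p/n,\delta_1}-F^{p/N,\delta_1}\|_\infty\ge N$. On the event of Theorem~\ref{main1}, centering at $F^{p/n,\delta_1}$ makes an error of at least $N-L$ eigenvalues.
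\end{example}

\begin{example}
Let $\bx_j=Z_j$, fix $p$ and let $n\to\infty$. Then $\sqrt{N/p}\,(S_x-I)$ converges in law to a GUE matrix, and the correspondingly rescaled $F^{y_N,\delta_1}$ converges uniformly to the semicircle law. So $p\|F^{S_x}-F^{y_N,\delta_1}\|_\infty$ converges in law to the maximal deviation of the GUE counting function. By \cite{CFLW}, this deviation is $(\pi^{-1}+o_P(1))\log p$ as $p\to\infty$. Thus no bound of order $o(\log\min(N,p))$ holds uniformly in $(n,p)$.
\end{example}

\begin{example}
Let $N=p$, $\mu=0$, $\Gamma=I$ and $0<\varepsilon\le1/2$. Independently for each $j$, let $X_j=0$ with probability $\varepsilon$ and $X_j=Z_j/\sqrt{1-\varepsilon}$ otherwise. Then $\var(X_j^*BX_j)=\{\varepsilon(\tr B)^2+\tr B^2\}/(1-\varepsilon)$, so Assumption (b) holds with $K=2\varepsilon p+2$. The rank of $S_x$ is at most the number of nonzero observations. The expected number of zero eigenvalues is therefore at least $\varepsilon p-1=K/2-2$, while $F^{1,\delta_1}$ has no atom.
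\end{example}

\begin{example}
In Theorem~\ref{general} take $G=0$, $r=p$, $n_s=c_{s1}=1$ and $X_{s1}=Z_s$, and let $\Gamma_s$ be the projection on the $s$th coordinate. Then $W$ is diagonal with independent standard exponential entries, and $\chi(z)=(z-1)^p$. The difference $\cN_W(1)-\cN_\chi(1)$ is binomial with mean $r/e$.
\end{example}

\end{document}
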